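\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\RE}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\PR}{\mathbf P}
\newcommand{\eI}{\mathbf 1}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bS}{\mathbf S}
\newcommand{\CN}{\mathcal N}
\newcommand{\CF}{\mathcal F}
\newcommand{\CD}{\mathcal D}
\newcommand{\CQ}{\mathcal Q}
\newcommand{\sh}{\mathsf s}
\newcommand{\sH}{\mathsf H}
\newcommand{\sR}{\mathsf R}
\newcommand{\dist}{\mathsf d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\chol}{chol}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\inn}{in}
\DeclareMathOperator{\out}{out}

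\title{Wishart mixtures for finite-width Bayesian linear networks\\ with arbitrary weight sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bassetti, Gherardi, Ingrosso, Pastore and Rotondo showed that the prior of a deep linear network is a mixture of Gaussians driven by independent Wishart matrices. Their theorem covers fully-connected networks and single-output convolutional networks, with independent and sufficiently wide layers. We extend it to linear networks on any acyclic computation graph, with any widths and any number of outputs, in which a weight matrix may be reused at different depths. We obtain: (i) an exact representation of the prior, with the same kind of mixing measure and a covariance given by a triangular system of equations; (ii) the posterior and its large deviations in the feature learning regime; (iii) matching upper and lower bounds on the total variation distance from the infinite-width limit for convolutional and recurrent networks. For a recurrent network of width $N$ run for $T$ steps, the Gaussian approximation fails at $T\asymp N^{2/5}$, and we compute the limiting distance across the transition.
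\end{abstract}

\section{Introduction}

Neural architectures differ largely in how they reuse their weights. Convolutional networks reuse them across space. Recurrent and looped networks reuse them across depth. At infinite width all these models have Gaussian priors \cite{Yang}, so their kernels do not adapt to the labels. Feature learning under the standard scaling is therefore a finite-width effect, and linear networks are the simplest models in which it can be computed exactly.

Bassetti et al.\ \cite{BGIPR} proved that the prior of a deep linear network is a mixture of Gaussians over one Wishart matrix per hidden layer. The sizes of these matrices depend neither on the widths nor on the number of data. Their result covers two architectures: fully-connected networks whose widths exceed the number of outputs, and one-dimensional periodic convolutional networks with unit stride, one output, and more channels than input sites. The proof integrates out one layer at a time. This is not possible when the same matrix acts at several depths.

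Here we prove the representation for general linear architectures, including those with weights shared across depth. We then use it to determine how wide a network must be for the mixture to be close to a single Gaussian.

\subsection{Informal statement of the results}

\emph{Take-home message 1: Weight sharing changes the kernel, but the mixing measure remains a product of Wishart laws.}

There is one Wishart matrix for each hidden space, and the widths enter only as degrees of freedom. The covariance is obtained from these matrices by solving an explicit triangular system (\textbf{Proposition~\ref{main}}). Both representations of \cite{BGIPR} are special cases.

\medskip\noindent
\emph{Take-home message 2: The posterior theory extends to all these architectures.}

For the squared loss, the predictive distribution is an explicit mixture of Gaussians. In the mean-field parametrization its mixing measure satisfies a large deviation principle (\textbf{Proposition~\ref{post}}).

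\medskip\noindent
\emph{Take-home message 3: The representation gives the exact order of the distance from the Gaussian limit.}

Take $N_0$ input channels, $D$ outputs and width $N$. Up to constants, and as long as they are below one, the total variation distances are
\[
\frac{N_0D\,T^{5/2}}{N}\qquad\text{and}\qquad \frac{N_0D}{N}\Big(TL^{1-d/4}+\sqrt T\,L\Big).
\]
The first holds for a recurrent network run for $T$ steps (\textbf{Proposition~\ref{rnn}}). The second holds for $L$ convolutional layers on $T$ sites in dimension $d\le3$ (\textbf{Proposition~\ref{cnn}}).

\subsection{Related work}

Kernel renormalization in deep linear networks was introduced in \cite{LS}. Exact formulas in terms of Meijer G-functions were found in \cite{ZP,HZ}. The representation of \cite{BGIPR} was used in \cite{BLR} to study fully-connected networks with depth proportional to width. It also motivates the approximate theory for non-linear networks in \cite{EWA}, where singular Wishart laws are allowed. Large deviations for non-linear convolutional networks are proved in \cite{BDL}. In all these works the layers are independent.

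For recurrent networks, Bauer et al.\ \cite{Bauer} derive saddle-point equations for the posterior kernel at large width. Seleznova \cite{Sel} computes exact signal energies of linear recurrences with complex Gaussian weights, which leave their infinite-width values at $T\asymp\sqrt N$. For real weights, Proposition~\ref{rnn} shows that the law of the network function leaves its limit on the shorter scale $N^{2/5}$.

Rates of convergence for a fixed architecture with shared weights are given in \cite{AMT}. Total variation bounds and Edgeworth expansions for conditionally Gaussian vectors, applied to networks on a fixed set of inputs, appear in \cite{CP,Celli,NO}. As in those papers, we interpolate the covariance. We do so along a stochastic path, which gives estimates with no dimensional constants. For products of independent Gaussian matrices see \cite{LW}.

The proof of Proposition~\ref{main} uses a known device: a Gaussian matrix is revealed only in the directions in which it is applied \cite{Bolt,Yang,Lu}. What we add is to apply it to the backward pass and jointly to all matrices that read the same space. This produces a closed system for Gram matrices, of the same size as in \cite{BGIPR} whenever that paper applies.

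\begin{table}[h]
\centering
\begin{tabular}{c|l}
$P$, $D$ & number of training examples, number of outputs\\
$T$, $N_0$ & number of input sites (pixels or times), channels per input site\\
$N_1,\dots,N_L$ & dimensions of the hidden spaces (widths or channel numbers)\\
$n_1,\dots,n_L$ & sizes of the Wishart matrices\\
$\eI$, $\|\cdot\|$, $|\cdot|$ & identity matrix, operator norm, Euclidean norm of a tensor
\end{tabular}
\caption{Notation. For convolutions, our $T$ and $N_\ell$ are the $N_0$ and $C_\ell$ of \cite{BGIPR}.}
\end{table}

\section{Problem setting}

\subsection{Linear networks with shared weights}

A network is a finite ordered list of nodes. Node $v$ has a type $\ell(v)\in\{0,\dots,L+1\}$ and carries a vector $h_v\in\RE^{N_{\ell(v)}}$, where $N_{L+1}=1$. The nodes of type $0$ are the first $T$ nodes, and they carry the input $\bx=(x_1,\dots,x_T)$. The nodes of type $L+1$ are the last $D$ nodes, and they carry the output $f_\theta(\bx)=(S_1,\dots,S_D)$. The other types are called hidden.

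The weights are a finite family $\theta=(W_a)$. The matrix $W_a$ maps $\RE^{N_{\inn(a)}}$ to $\RE^{N_{\out(a)}}$, where $\inn(a)\le L$ and $\out(a)\ge1$. Every non-input node satisfies
\begin{equation}\label{net}
h_v=\sum_{u}\sum_a c_{vau}\,W_ah_u .
\end{equation}
The $c_{vau}$ are fixed real numbers that vanish unless $u<v$, $\inn(a)=\ell(u)$ and $\out(a)=\ell(v)$. A type may occur at many depths, and a matrix may be used any number of times.

This includes convolutions in any dimension, with any stride and padding. Biases come from an extra input site held constant. Skip connections and average pooling are included as well. Indeed, suppose that terms $c'_{vu}h_u$, with $u<v$ of the same hidden type, are added to \eqref{net}. Then each $h_v$ is a fixed linear combination of the sums in \eqref{net} at nodes $u\le v$, and taking those sums as the new node values restores \eqref{net}.

\subsection{Recurrent and convolutional networks}

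The \emph{recurrent network} has one hidden type, of width $N$:
\begin{equation}\label{defrnn}
h_0=0,\qquad h_i=Wh_{i-1}+W_{\rm in}x_i\quad(1\le i\le T),\qquad f_\theta(\bx)=Vh_T .
\end{equation}
Each of the $D$ rows of $V$ counts as one weight matrix. Knowing $f_\theta$ is the same as knowing the impulse response $(VW^kW_{\rm in})_{0\le k<T}$, which also determines the earlier readouts $Vh_i$.

The \emph{convolutional network} has sites $i$ in a periodic grid $(\mathbb Z/k\mathbb Z)^d$, so that $T=k^d$, and a centred cubic mask $\mathcal M\subset\mathbb Z^d$ of odd side $M\ge3$:
\begin{equation}\label{defcnn}
h^{(0)}_i=x_i,\qquad h_i^{(\ell)}=M^{-d/2}\sum_{m\in\mathcal M}W_{\ell,m}h^{(\ell-1)}_{i+m},\qquad f_\theta(\bx)=\sum_iV_ih_i^{(L)} .
\end{equation}

\subsection{Bayesian setting}

Under the prior all weight entries are independent, and those of $W_a$ have law $\CN(0,1/N_{\inn(a)})$. Other variances and normalizations can be absorbed in the $c_{vau}$. For inputs $\bx^1,\dots,\bx^P$, the vector $\bS_{1:P}\in\RE^{DP}$ collects the outputs. The squared loss at inverse temperature $\beta$ corresponds to labels
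\begin{equation}\label{lik}
\by=\bS_{1:P}+\beta^{-1/2}\boldsymbol\epsilon,\qquad \boldsymbol\epsilon\sim\CN(0,\eI).
\end{equation}
In the mean-field parametrization all hidden widths equal $N$, and the right side of \eqref{lik} is divided by $\sqrt N$.

\section{Results}

\subsection{Exact representation of the prior}

For a positive semidefinite matrix $F$, let $\chol F$ be the unique upper triangular $U$ with $U^\top U=F$ and nonnegative diagonal whose $j$th row vanishes whenever $U_{jj}=0$. It is the triangular factor produced by the Gram--Schmidt procedure on vectors with Gram matrix $F$.

An \emph{index of type $\ell$} is a pair $(v,o)$ with $\ell(v)=\ell$ and $1\le o\le D$. Their number is
\[
n_\ell=D\times\#\{\text{nodes of type }\ell\}.
\]
Indices are ordered by \emph{decreasing} $v$, and then by increasing $o$. Let $\CQ$ be the law of
\[
Q=(Q_1,\dots,Q_L),\qquad Q_\ell=Z_\ell^\top Z_\ell,
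\]
where the $Z_\ell$ are independent $N_\ell\times n_\ell$ matrices with independent $\CN(0,1/N_\ell)$ entries. Thus $Q_\ell$ is Wishart with $N_\ell$ degrees of freedom. It is singular if $N_\ell<n_\ell$.

The architecture enters through the $n_{\out(a)}\times n_{\inn(a)}$ matrices
\[
[A_a]_{(v,o),(u,o')}=c_{vau}\,\delta_{oo'} .
\]
Let $B_{L+1}$ be the row vector whose entry $(v,o)$ is $1$ if $v$ is the $o$th output node and $0$ otherwise, and put $G_{L+1}=B_{L+1}^\top B_{L+1}$. For $G=(G_1,\dots,G_L)$ define
\[
F_\ell(G)=\sum_{a:\ \inn(a)=\ell}A_a^\top G_{\out(a)}A_a,\qquad 0\le\ell\le L .
\]

\begin{proposition}[Wishart representation for linear networks with shared weights]\label{main}
Consider any network \eqref{net}, with any widths $N_\ell\ge1$.

(a) For all positive semidefinite $Q_1,\dots,Q_L$, the system
\begin{equation}\label{system}
G_\ell=U_\ell^\top Q_\ell U_\ell,\qquad U_\ell=\chol F_\ell(G),\qquad \ell=1,\dots,L,
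\end{equation}
has exactly one positive semidefinite solution, which is computed one column at a time. The matrix $K(Q):=F_0(G)$ does not depend on the widths. It is measurable in $Q$, and continuous where all $Q_\ell$ are positive definite.

(b) For all inputs $\bx^1,\dots,\bx^P$ and all $\bar s\in\RE^{DP}$,
\[
\E\big[e^{\mathrm i\,\bar s^\top\bS_{1:P}}\big]=\int e^{-\frac12\bar s^\top\Sigma(Q)\bar s}\,\CQ(dQ),
\]
where
\begin{equation}\label{Sigma}
\Sigma(Q)_{(\mu,o),(\nu,o')}=\frac1{N_0}\sum_{i,j=1}^TK(Q)_{(i,o),(j,o')}\,(x_i^\mu)^\top x_j^\nu .
\end{equation}
More precisely, write $S_o=\sum_i b_{(i,o)}^\top x_i$, and let $B_0$ be the $N_0\times n_0$ matrix with columns $b_{(i,o)}$. One can construct $Q\sim\CQ$ jointly with the weights so that, given $Q$, the rows of $B_0$ are independent with law $\CN(0,K(Q)/N_0)$.
\end{proposition}

\begin{remark}[Independent layers]\label{layers}
For a fully-connected network, $n_\ell=D$, $F_L=\eI$ and $F_{\ell-1}=G_\ell$. If all $N_\ell\ge D$, then $\chol K=\chol Q_1\cdots\chol Q_L$, which is the fully-connected formula of \cite{BGIPR}. For \eqref{defcnn}, $n_\ell=DT$ and
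\begin{equation}\label{cnnrec}
F_L=\eI,\qquad F_{\ell-1}=\CF G_\ell,\qquad \CF G:=M^{-d}\sum_{m\in\mathcal M}O_m^\top GO_m,
\end{equation}
where $O_m$ translates the sites by $m$. For $D=d=1$ and $N_\ell>T$ this is their convolutional formula, up to the normalization of the readout. In both cases $F_\ell$ is independent of $Q_\ell$, so any square root of $F_\ell$ gives the same law. With sharing across depth $F_\ell$ may depend on $Q_\ell$, and the triangular root is what makes \eqref{system} solvable.
\end{remark}

\begin{remark}[Recurrent networks]\label{recrem}
View a $DT\times DT$ matrix $X$ as a $T\times T$ array of $D\times D$ blocks. Let $\sh(X)=\eI_D\oplus X'$, where $X'$ is $X$ without its last block row and column. For \eqref{defrnn} one has $F_1=\sh(G_1)$ and $K=G_1$. Let $N\ge DT$ and $R=\chol Q_1$. Then \eqref{system} becomes
\begin{equation}\label{rnnrec}
\chol K=R\,\sh(\chol K),\qquad\text{so that}\qquad \chol K=R\,\sh(R)\,\sh^2(R)\cdots\sh^{T-1}(R).
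\end{equation}
The independent factors of the fully-connected case are replaced by shifted copies of a single factor.

The size $DT$ cannot be reduced. The map $R\mapsto\chol K$ has the smooth inverse $X\mapsto X\sh(X)^{-1}$, so $K$ has a density on the positive definite cone. Also, $B_0^\top B_0$ converges in law to $K$ as $N_0\to\infty$. Hence every mixture of the form \eqref{Sigma} that is valid for all $N_0$ has the same law for $K$. This law is not a locally Lipschitz image of the law of a smaller Wishart matrix.
\end{remark}

\subsection{Posterior distribution and the feature learning regime}

Add a test input $\bx^0$, and split \eqref{Sigma} into test and training blocks $\Sigma_{00},\Sigma_{01},\Sigma_{11}$. Put
\[
\Omega=(\Sigma_{11}+\beta^{-1}\eI)^{-1},\qquad \Phi(Q)=\by^\top\Omega\by,\qquad \Psi(Q)=\log\det(\eI+\beta\Sigma_{11}).
\]
Given Proposition~\ref{main}, the next statement follows by the arguments of \cite{BGIPR}.

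\begin{proposition}\label{post}
For any network \eqref{net} and any data, the predictive distribution of $f_\theta(\bx^0)$ under \eqref{lik} is
\[
\int\CN\big(\Sigma_{01}\Omega\by,\ \Sigma_{00}-\Sigma_{01}\Omega\Sigma_{01}^\top\big)\,\CQ(dQ\,|\,\by),\qquad
\CQ(dQ\,|\,\by)\propto e^{-(\Phi+\Psi)/2}\,\CQ(dQ).
\]
In the mean-field parametrization the same holds with $\sqrt N\by$ in place of $\by$. In that case, as $N\to\infty$ with everything else fixed, the posterior of $Q$ satisfies a large deviation principle on the product of the positive definite cones, with speed $N$ and rate function $\mathcal I-\min\mathcal I$, where
\[
\mathcal I(Q)=\frac12\sum_{\ell=1}^L\big(\tr Q_\ell-\log\det Q_\ell\big)+\frac12\Phi(Q).
\]
\end{proposition}

\subsection{Sharp distance from the infinite-width limit}

As the widths grow, $Q_\ell\to\eI$ in probability. By Proposition~\ref{main}, $f_\theta$ converges in law to the Gaussian linear map with $K=K(\eI,\dots,\eI)$. For \eqref{defrnn} and \eqref{defcnn} this matrix is $\eI$.

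Let $\dist$ be the total variation distance between the law of $f_\theta$ and this limit. Equivalently, $\dist$ is the largest distance between the two output priors over all data sets. It is attained whenever the inputs span the input space.

\begin{proposition}[recurrent networks]\label{rnn}
Consider the network \eqref{defrnn}.

(a) There are universal constants $c,C>0$ such that, for all $N_0,D,T,N\ge1$,
\[
c\min\Big\{1,\frac{N_0DT^{5/2}}N\Big\}\le\dist\le C\min\Big\{1,\frac{N_0DT^{5/2}}N\Big\}.
\]

(b) If $N_0$ and $D$ are fixed, $N\to\infty$ and $T^{5/2}/N\to\tau\in[0,\infty]$, then
\[
\dist\longrightarrow\erf\Bigg(\tau\sqrt{\frac{N_0D(N_0D+1)}{480}}\Bigg).
\]
\end{proposition}

\begin{proposition}[convolutional networks]\label{cnn}
Consider the network \eqref{defcnn} with $d\le3$ and $N_1=\dots=N_L=N$. There are $c,C>0$, depending only on $M$, such that for all grid sizes and all $N_0,D,L,N\ge1$,
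\[
c\min\{1,\sigma_*\}\le\dist\le C\min\{1,\sigma_*\},\qquad
\sigma_*=\frac{N_0D}N\Big(TL^{1-d/4}+\sqrt T\,L\Big).
\]
\end{proposition}

For $T=1$ the network is fully connected and $\sigma_*=2N_0DL/N$. We claim no novelty for that case; see \cite{LW} and the effective posterior depth of \cite{HZ}. The point of Proposition~\ref{cnn} is the joint dependence on the grid and the depth.

\begin{remark}
For any data and any likelihood, the joint laws of $(f_\theta,\by)$ under the two priors are also at distance $\dist$. Hence the distance between the two posteriors is at most $2\dist$ on average over labels drawn from either model.
\end{remark}

\section{Discussion and conclusions}

\subsection{Kernel renormalization with shared weights}

The order parameters of \cite{LS,BGIPR} do not require independent layers. For every network \eqref{net} they can be chosen independent and Wishart under the prior, and the architecture determines only their sizes and the map $K(Q)$. For recurrent networks, \eqref{Sigma} reweights the overlaps between different times, as the convolutional formula reweights those between different sites.

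\subsection{Origin of the exponents, and limits of the results}

In a recurrent network, a fluctuation of one entry of $Q_1$ is copied along a whole diagonal of $K$. The resulting leading fourth cumulants of the impulse response have size $T/N$, on about $T^3$ quadruples of times with $i_1+i_4=i_2+i_3$. Their Euclidean norm is of order $T^{5/2}/N$.

In a convolutional network, the fluctuation created at layer $\ell$ is averaged by $\ell$ steps of a random walk with increments in $\mathcal M$. It contributes in proportion to the square root of a return probability, which is of order $\ell^{-d/4}+T^{-1/2}$.

Proposition~\ref{main} does not cover networks that use both a matrix and its transpose, or that reuse an input matrix on hidden nodes. We have not determined how the constants in Proposition~\ref{cnn} depend on the mask.

\appendix
\section{Proofs}

Constants $c,C$ may change from line to line. They, and the constants implied by $\lesssim$ and $\asymp$, are universal unless stated otherwise.

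\subsection{Preliminary facts}

\noindent\textbf{(P1)} \emph{Bartlett decomposition} \cite{Eaton}. If $Q$ is an $n\times n$ Wishart matrix with $N'\ge n$ degrees of freedom and scale $\eI/N$, then the entries of $\sqrt N\chol Q$ are independent. Those above the diagonal are standard normal, and the $i$th diagonal entry is $\chi_{N'-i+1}$. We also use $\sqrt{k-1}\le\E\chi_k\le\sqrt k$ and $\E(\chi_k-\E\chi_k)^4\lesssim1$.

\medskip\noindent\textbf{(P2)} \emph{Hermite polynomials} \cite[Chapters 3 and 5]{Janson}. Let $\gamma_K$ be the density of $\CN(0,K)$, and $\gamma=\gamma_{\eI}$. For a tensor $A$ of even order $k$, write $A(\partial)=\sum A_{i_1\dots i_k}\partial_{i_1}\cdots\partial_{i_k}$, and let $\Sym A$ be its average over permutations of the indices.

The polynomial $A(\partial)\gamma/\gamma$ has squared $L^2(\gamma)$ norm $k!\,|\Sym A|^2$. More generally, the expectation of a product of such polynomials is the sum of all complete contractions of the tensors in which no two indices of the same factor are paired (the diagram formula). A polynomial $\phi$ of degree at most four satisfies $\|\phi\|_{L^4(\gamma)}\le9\|\phi\|_{L^2(\gamma)}$. By H\"older's inequality, $\|\phi\|_{L^1(\gamma)}\ge\|\phi\|_{L^2(\gamma)}/81$.

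If $K\succeq\eI/2$, then $\gamma_K$ is the convolution of $\gamma_{\eI/2}$ with a probability measure. Hence, in $L^1$ of Lebesgue measure,
\begin{equation}\label{L1}
\|A(\partial)\gamma_K\|_1\le\|A(\partial)\gamma_{\eI/2}\|_1\le2^{k/2}\sqrt{k!}\,|A| .
\end{equation}

\noindent\textbf{(P3)} \emph{A path from the identity to a Wishart matrix.} Suppose that a symmetric matrix satisfies
\[
dK_t=\Delta_t\,dt+\sum_\alpha\Xi_{t,\alpha}\,d\xi^\alpha_t
\]
with independent Brownian motions $\xi^\alpha$. We call $\Delta_t$ its drift and $\Gamma_t=\sum_\alpha\Xi_{t,\alpha}\otimes\Xi_{t,\alpha}$ its covariance. This 4-tensor is also an operator on symmetric matrices, with Hilbert--Schmidt norm $|\Gamma_t|$.

Let $\xi_t$ be an $N'\times n$ Brownian matrix, with $N'\le N$, and set
\[
q_t=\xi_t^\top\xi_t/N+(1-t)\eI,\qquad0\le t\le1 .
\]
Then $q_0=\eI$, and $q_1$ is Wishart with $N'$ degrees of freedom and scale $\eI/N$. By It\^o's formula the drift is $-(1-N'/N)\eI$ and the covariance is $4\mathcal J_t/N$, where
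\[
\mathcal J_t\Theta=t\Theta+\tfrac12\big((q_t-\eI)\Theta+\Theta(q_t-\eI)\big).
\]
If $2(1-N'/N)\le\eps\le1$, then
\begin{equation}\label{qtail}
\PR\Big(\sup_{t\le1}\|q_t-\eI\|\ge\eps\Big)\le2\cdot9^ne^{-c\eps^2N}.
\end{equation}
To see this, apply Doob's inequality to exponentials of the martingale $|\xi_tu|^2-N't$, and take a union bound over $u$ in a $1/4$-net of the sphere.

\subsection{Proofs of the representation and of the posterior formulas}

\begin{proof}[Proof of Proposition~\ref{main}]
\textbf{Step 1: solving the system.} Order the indices of all hidden types together, by the same rule as before. Regard $Q,F,U,G$ as matrices on this index set, with zero entries between different types. A subscript $[j]$ denotes the leading principal submatrix up to $j$.

Since $c_{vau}=0$ unless $u<v$, the matrix $F_{[j]}$ is a constant positive semidefinite matrix plus a sum of terms $A^\top G_{[j-1]}A$ with constant $A$. Since $U$ is upper triangular, \eqref{system} is equivalent to
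\[
U_{[j]}=\chol F_{[j]},\qquad G_{[j]}=U_{[j]}^\top Q_{[j]}U_{[j]}\qquad\text{for all }j .
\]
These equations determine positive semidefinite matrices $G_{[1]},G_{[2]},\dots$ in turn, each extending the previous one. This gives existence, uniqueness and measurability.

Let $Q$ be positive definite. Then $\ker G_{[j]}=\ker F_{[j]}$, and $\ker F_{[j]}$ is determined by $\ker G_{[j-1]}$. By induction these kernels do not depend on $Q$. Neither does the set of $j$ with $U_{jj}=0$, since these are the $j$ at which the rank of $F_{[j]}$ does not increase. The Cholesky algorithm is continuous when this set is fixed. This proves (a).

\textbf{Step 2: the backward pass.} Let $b_{(u,o)}$ be the gradient of $S_o$ with respect to $h_u$. Let $B_\ell$ be the matrix whose columns are these vectors for the indices of type $\ell$. For $\ell=0$ and $\ell=L+1$ this agrees with the earlier notation. The chain rule gives
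\begin{equation}\label{back}
B_\ell=\sum_{a:\ \inn(a)=\ell}W_a^\top B_{\out(a)}A_a=\mathbb W_\ell\,\mathbb V_\ell,\qquad0\le\ell\le L .
\end{equation}
Here $\mathbb W_\ell$ places the matrices $W_a^\top$ with $\inn(a)=\ell$ side by side, and $\mathbb V_\ell$ stacks the corresponding matrices $B_{\out(a)}A_a$. Three facts follow.
\begin{itemize}
\item The $\mathbb W_\ell$ are independent, with independent $\CN(0,1/N_\ell)$ entries.
\item With $G_\ell:=B_\ell^\top B_\ell$, one has $\mathbb V_\ell^\top\mathbb V_\ell=F_\ell(G)$.
\item For a hidden index $j$ of type $\ell$, column $j$ of $\mathbb V_\ell$ is a deterministic function of the $b_i$ with $i<j$.
\end{itemize}

\textbf{Step 3: the Wishart matrices.} For each hidden index $j$ of type $\ell$, append an independent Gaussian column to $\mathbb W_\ell$ and a zero row to $\mathbb V_\ell$. This does not change \eqref{back}. Apply Gram--Schmidt to the columns of $\mathbb V_\ell$. If the residual at $j$ is nonzero, let $e_j$ be its normalization. Otherwise let $e_j$ be the coordinate vector of the row appended for $j$. The vectors $e_j$ of type $\ell$ are orthonormal, and the matrix $E_\ell$ that they form satisfies $\mathbb V_\ell=E_\ell U_\ell$, with $U_\ell=\chol F_\ell(G)$. Put $z_j=\mathbb W_\ell e_j$ and $Z_\ell=\mathbb W_\ell E_\ell$, so that
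\begin{equation}\label{BZU}
B_\ell=Z_\ell U_\ell .
\end{equation}
By induction on $j$, the vector $e_j$ and column $j$ of $U$ are functions of $(z_i)_{i<j}$, and $b_j$ is a function of $(z_i)_{i\le j}$.

We claim that, given $(z_i)_{i<j}$, the matrices $\mathbb W_1,\dots,\mathbb W_L$ have the joint law of
\[
\sum_{i<j\text{ of type }\ell}z_ie_i^\top+\mathbb W_\ell'\,\Pi_{\ell,j},\qquad
\Pi_{\ell,j}=\eI-\sum_{i<j\text{ of type }\ell}e_ie_i^\top,
\]
where the $\mathbb W'_\ell$ are independent copies of the $\mathbb W_\ell$. This is trivial for the first index. Suppose that it holds for $j$, of type $\ell$. Under the conditioning, $e_j$ is a fixed unit vector in the range of $\Pi_{\ell,j}$. Hence $z_j$ is represented by $\mathbb W'_\ell e_j$. This vector has law $\CN(0,\eI/N_\ell)$, and it is independent of $\mathbb W_\ell'(\Pi_{\ell,j}-e_je_j^\top)$ and of the other copies. The claim follows for the next index.

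The induction also shows that all the $z_j$ are independent Gaussian vectors. Thus $Q_\ell:=Z_\ell^\top Z_\ell$ defines $Q\sim\CQ$, and by \eqref{BZU} the matrices $G_\ell$ solve \eqref{system}.

\textbf{Step 4: the input matrices.} The matrix $\mathbb W_0$ was not used in Step 3, and it is independent of $(\mathbb V_0,Q)$. Given these, the rows of $B_0=\mathbb W_0\mathbb V_0$ are independent centred Gaussians with covariance $F_0(G)/N_0=K(Q)/N_0$. This proves (b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{post}]
Given $Q$, the pair $(f_\theta(\bx^0),\by)$ is Gaussian, and $\by$ has the invertible covariance $\Omega^{-1}$. Gaussian conditioning and Bayes' formula give the first assertion. In the mean-field case, apply it to $\sqrt N\by$.

By \cite[Section 3.3]{BGIPR}, $\CQ$ satisfies a large deviation principle with rate $\frac12\sum_\ell(\tr Q_\ell-\log\det Q_\ell-n_\ell)$, whose level sets are compact. By Proposition~\ref{main}(a), $\Phi$ and $\Psi$ are continuous. Moreover $0\le\Phi\le\beta|\by|^2$ and $\Psi\ge0$. Apply Varadhan's lemma to the measures $e^{-(N\Phi+\Psi)/2}\CQ$. For the upper bound drop $\Psi$, and for the lower bound restrict to a neighbourhood on which $\Psi$ is bounded. The two bounds for the whole space give the normalizing constant.
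\end{proof}

\subsection{A comparison lemma for Gaussian mixtures}

Let $(K_t)_{0\le t\le t_*}$ be a continuous process of covariance matrices with $K_0=\eI$. Let $\zeta$ be a stopping time with values in $[0,t_*]\cup\{\infty\}$, and put $\eta=\PR(\zeta<\infty)$. Suppose that for $t<\zeta$ the process has drift $\Delta_t$ and covariance $\Gamma_t$, and that
\begin{equation}\label{hyp}
\|K_t-\eI\|\le\tfrac12,\qquad|\bar\Delta_t|+|\bar\Gamma_t|\le w_t,\qquad|\Delta_t-\bar\Delta_t|+|\Gamma_t-\bar\Gamma_t|\le\eps w_t .
\end{equation}
Here $\eps\le1$, and $\bar\Delta_t=\bar\Delta_t^\top$, $\bar\Gamma_t$, $w_t$ are bounded deterministic functions, satisfying the middle inequality on all of $[0,t_*]$. Denote their integrals over $[0,t_*]$ by $\bar\Delta,\bar\Gamma,w$. A \emph{flattening} of a tensor is a matrix obtained by splitting its indices into two nonempty groups.

\begin{lemma}\label{compare}
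Let $\dist$ be the total variation distance between the mixture $\E\,\CN(0,K_{t_*})$ and $\CN(0,\eI)$.

(i) $\dist\lesssim w+\eta$.

(ii) Suppose that $w\le1$, and that $\bar\Gamma(f_i,f_j,f_k,f_l)\ge0$ for all elements of some orthonormal basis $(f_i)$ of the complexified space. Then $\dist\ge c|\bar\Gamma|-C(\eps w+w^2+\eta)$.

(iii) Consider a sequence of such processes, in any dimensions, with $w$ bounded and $\eps,\eta\to0$. Suppose that all flattenings of $\bar\Delta_t$ and $\bar\Gamma_t$ have operator norm at most $\eps w_t$, and that
\[
\tfrac12|\bar\Delta|^2+\tfrac38|\Sym\bar\Gamma|^2\to\kappa^2,\qquad\kappa>0 .
\]
Then $\dist\to\erf(\kappa/\sqrt8)$.
\end{lemma}

\begin{proof}
Let $p_t=\E\gamma_{K_{t\wedge\zeta}}$. Then $\dist$ differs from $\frac12\|p_{t_*}-\gamma\|_1$ by at most $\eta$. Put $\CD_t=\frac12\Delta_t(\partial)+\frac18\Gamma_t(\partial)$, and define $\bar\CD_t$ and $\bar\CD$ in the same way. The derivative of $K\mapsto\gamma_K$ in the direction $X$ is $\frac12X(\partial)\gamma_K$. It\^o's formula therefore gives
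\[
p_t=\gamma+\int_0^t\E\big[1_{\{u<\zeta\}}\CD_u\gamma_{K_u}\big]\,du .
\]
Together with \eqref{L1}, this proves (i).

Rewrite the identity as $p_t=\gamma+\int_0^t\bar\CD_up_u\,du+r_t$, where
\[
r_t=\int_0^t\E\big[1_{\{u<\zeta\}}(\CD_u-\bar\CD_u)\gamma_{K_u}-1_{\{u\ge\zeta\}}\bar\CD_u\gamma_{K_\zeta}\big]\,du .
\]
Composition of these operators corresponds to the tensor product. Hence \eqref{L1} yields
\[
\|\bar\CD_{t_1}\cdots\bar\CD_{t_j}r_t\|_1\le C_j(\eps+\eta)\,w\,w_{t_1}\cdots w_{t_j}.
\]
The operators $\bar\CD_t$ commute. Iterating $k$ times, we obtain
\begin{equation}\label{expand}
\Big\|p_{t_*}-\sum_{j<k}\frac{\bar\CD^j\gamma}{j!}\Big\|_1\le C_k(\eps+\eta)\sum_{j=1}^kw^j+\int_{t_1>\dots>t_k}\big\|\bar\CD_{t_1}\cdots\bar\CD_{t_k}\gamma_{\eI/2}\big\|_1\,dt_1\cdots dt_k .
\end{equation}
Let $\phi=\bar\CD\gamma/\gamma$. By (P2), $\|\phi\|^2_{L^2(\gamma)}=\frac12|\bar\Delta|^2+\frac38|\Sym\bar\Gamma|^2$.

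For (ii), take $k=2$. The right side of \eqref{expand} is $\lesssim\eps w+\eta+w^2$. Tensor norms can be computed in the basis $(f_i)$, where nonnegativity gives $|\Sym\bar\Gamma|\ge|\bar\Gamma|/24$. Thus $\|\bar\CD\gamma\|_1\ge\|\phi\|_{L^2(\gamma)}/81\gtrsim|\bar\Gamma|$, and (ii) follows.

For (iii), apply the diagram formula to a product of polynomials of the form $\bar\CD_{t_1}\cdots\bar\CD_{t_j}\gamma/\gamma$. Regard each $\bar\Delta_t$ or $\bar\Gamma_t$ that occurs as a vertex of weight $w_t$. No vertex is contracted with itself.

Suppose that two vertices are joined, but are not completely contracted with each other. For at least one of them the shared indices form a proper nonempty subset. By the bound on flattenings, contracting these indices gives a tensor of norm at most $\eps$ times the product of the two weights. By repeated Cauchy--Schwarz, the whole diagram is then at most $\eps$ times the product of all weights.

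In the remaining diagrams the vertices are matched in pairs. These diagrams sum to the value one would obtain if the variables $\bar\CD_t\gamma/\gamma$ were jointly Gaussian with the same covariances, and $\bar\CD_{t_1}\cdots\bar\CD_{t_j}\gamma/\gamma$ were their Wick product. Integrating over the times, we find that $\phi/\kappa$ converges in law and in all moments to a standard normal $Z$, and that for each $j$
\[
\big\|\bar\CD^j\gamma/\gamma-\kappa^j\mathrm{He}_j(\phi/\kappa)\big\|_{L^2(\gamma)}\to0,
\]
where $\mathrm{He}_j$ is the monic Hermite polynomial.

The same argument applies to $\gamma_{\eI/2}$ after a rescaling, which multiplies each tensor by $2$ or $4$. There are $k!$ matchings between two groups of $k$ vertices. So the integrand in \eqref{expand} is at most $C^k(k!+C_k\eps)^{1/2}w_{t_1}\cdots w_{t_k}$. With $\bar w=\sup w$, it follows that
\[
\limsup\Bigg|\,2\dist-\E\Big|\sum_{1\le j<k}\frac{\kappa^j\mathrm{He}_j(Z)}{j!}\Big|\,\Bigg|\le\frac{(C\bar w)^k}{\sqrt{k!}} .
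\]
Letting $k\to\infty$ gives $\dist\to\frac12\E|e^{\kappa Z-\kappa^2/2}-1|=\erf(\kappa/\sqrt8)$.
\end{proof}

By Proposition~\ref{main}, $r$ rows of $\sqrt{N_0}B_0$ form a Gaussian mixture with covariance $\eI_r\otimes K$. Passing from $K_t$ to $\eI_r\otimes K_t$ multiplies the norms $|\cdot|$ of drifts by $\sqrt r$ and those of covariances by $r$. It preserves the sign condition in (ii).

The next lemma will handle the smallest marginals.

\begin{lemma}\label{scalar}
Let $S=(q_1\cdots q_L)^{1/2}Z$, with independent $q_\ell\sim\chi^2_N/N$ and $Z\sim\CN(0,1)$. The total variation distance between the laws of $S$ and $Z$ is at least $c(1-3^{-L/(2N)})$.
\end{lemma}

\begin{proof}
The product formula for the gamma function gives
\[
|\E q_1^{\mathrm i}|^2=\prod_{k\ge0}\big(1+(N/2+k)^{-2}\big)^{-1}\le(1+2/N)^{-1}\le3^{-1/N}.
\]
The case $N=1$ shows that $\E|Z|^{2\mathrm i}\ne0$. Now use the test function $|s|^{2\mathrm i}$, which has modulus one, and the identity $\E|S|^{2\mathrm i}=(\E q_1^{\mathrm i})^L\,\E|Z|^{2\mathrm i}$.
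\end{proof}

\subsection{Proofs for the recurrent network}

\begin{proof}[Proof of Proposition~\ref{rnn}]
Transposing the matrices $\sqrt{N_0}\,VW^kW_{\rm in}$ exchanges $D$ and $N_0$, so we assume $D\le N_0$. Put
\[
n=DT,\qquad v=nT/N,\qquad\sigma=N_0DT^{5/2}/N .
\]
In Steps 1--3, $\eps$ is smaller than a universal constant and $v\le\eps/4$. In particular $N\ge n$.

\textbf{Step 1: a path from $\eI$ to $K$.} Let $H=(\chol K)^{-1}$, with block columns $H_1,\dots,H_T$, and let $H_{<j}=[H_1,\dots,H_{j-1}]$. Let $J$ shift block rows down by one. Write $R_{jj}$ for the $j$th diagonal block of $R$, and $z_j$ for the $(j-1)D\times D$ matrix above it. The map $\sh$ commutes with inversion of upper triangular matrices, so \eqref{rnnrec} reads $HR=\sh(H)$. That is,
\begin{equation}\label{Hrec}
H_jR_{jj}=JH_{j-1}-H_{<j}z_j,
\end{equation}
where $JH_0$ stands for the first block column of $\eI$. By (P1), all the $z_j$ and $R_{jj}$ are independent. The entries of $z_j$ are $\CN(0,1/N)$, and $R_{jj}^\top R_{jj}$ is Wishart with $N-(j-1)D$ degrees of freedom and scale $\eI/N$.

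For a block column $y$, let $\mathcal L_j(y)=[0,\dots,0,y,Jy,\dots,J^{T-j}y]$, with $y$ in position $j$. For $j=1,\dots,T$ we run two phases, each of unit length.

In phase A, a Brownian matrix $z_{j,t}$ with variance $1/N$ per unit time goes from $0$ to $z_j$. We set
\[
\sH_t=[H_{<j},0]+\mathcal L_j\big(JH_{j-1}-H_{<j}z_{j,t}\big),\qquad\sR_t=\sH_t^{-1},\qquad K_t=\sR_t^\top\sR_t .
\]
The matrix $\sH_t$ is upper triangular with positive diagonal, so it is invertible.

In phase B, $\sH_t$ is frozen, and the path $q_t$ of (P3) goes from $\eI_D$ to $R_{jj}^\top R_{jj}$. We set
\[
K_t=\sR_t^\top\big(\eI_{(j-1)D}\oplus(\eI_{T-j+1}\otimes q_t)\big)\sR_t .
\]
By \eqref{Hrec}, passing to the next phase A multiplies the block columns $j,\dots,T$ of $\sH_t$ on the right by $R_{jj}^{-1}$. Hence $K_t$ is continuous, $K_0=\eI$ and $K_{2T}=K$.

Let $\Pi_0=\eI_D$ and $\Pi_j=R_{jj}\Pi_{j-1}$. During both phases of step $j$, put
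\[
\hat\sH_t=\sH_t\,\diag(\Pi_1,\dots,\Pi_{j-1},\Pi_{j-1},\dots,\Pi_{j-1}).
\]
This process is continuous between phases. It is constant in phase B, and in phase A it satisfies $d\hat\sH_t=-\mathcal L_j(H_{<j}\,dz_{j,t}\,\Pi_{j-1})$. So it is a local martingale.

Let $\zeta$ be the first time at which $\|\hat\sH_t-\eI\|$, or $\|q_t-\eI\|$, or (at time $2j$) $\|\Pi_j-\eI\|$ is at least $\eps$. Before $\zeta$, the matrices $\sH_t,\sR_t,K_t$ are within $C\eps$ of $\eI$ in operator norm.

\textbf{Step 2: drift and covariance before $\zeta$.} In phase A, label the entries of $z_j$ by $\alpha=(k,o,o')$, where $1\le k<j$ and the entry is $(o,o')$ in block row $j-k$. With $E$ denoting matrix units, set
\[
\bar Y_\alpha=N^{-1/2}\sum_{i=j}^TE_{i-k,i}\otimes E_{oo'} .
\]
Then $d\sH_t=-\sum_\alpha Y_\alpha\,d\xi_t^\alpha$, with $Y_\alpha=\sum_{\alpha'}O_{\alpha'\alpha}\bar Y_{\alpha'}$. Here $O$ represents left multiplication by the leading $(j-1)D\times(j-1)D$ block of $H$, so $\|O-\eI\|\lesssim\eps$. It\^o's formula gives
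\begin{align*}
\Xi_{t,\alpha}&=K_tY_\alpha\sR_t+(K_tY_\alpha\sR_t)^\top,\\
\Delta_t&=\sum_\alpha\Big[K_tY_\alpha\sR_tY_\alpha\sR_t+(K_tY_\alpha\sR_tY_\alpha\sR_t)^\top+\sR_t^\top Y_\alpha^\top K_tY_\alpha\sR_t\Big].
\end{align*}
Define $\bar\Delta_t$ and $\bar\Gamma_t$ by replacing $K_t,\sR_t,O$ with identity matrices.

There are at most $D^2T$ matrices $\bar Y_\alpha$. They have disjoint supports and $|\bar Y_\alpha|^2\le T/N$. Thus the linear map $u\mapsto\sum_\alpha u_\alpha\Xi_{t,\alpha}$ has norm $\lesssim\sqrt{T/N}$, and the replacement changes it by $\lesssim\eps\sqrt{T/N}$. Since $\Gamma_t$ and $\bar\Gamma_t$ have rank at most $D^2T$,
\begin{equation}\label{Gbound}
|\bar\Gamma_t|\lesssim DT^{3/2}/N,\qquad|\Gamma_t-\bar\Gamma_t|\lesssim\eps DT^{3/2}/N .
\end{equation}
The matrices $\sum_\alpha\bar Y_\alpha\bar Y_\alpha^\top$ and $\sum_\alpha\bar Y_\alpha^\top\bar Y_\alpha$ are diagonal, with entries at most $n/N$. So the block row and the block column formed by the $\bar Y_\alpha$ have norm at most $\sqrt{n/N}$. Those formed by the $Y_\alpha$ differ from them by $\lesssim\eps\sqrt{n/N}$. Each sum in $\Delta_t$ is a product of two such factors, or their transposes, with matrices that are within $C\eps$ of the identity. Hence
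\begin{equation}\label{Dbound}
\|\bar\Delta_t\|\lesssim n/N,\qquad\|\Delta_t-\bar\Delta_t\|\lesssim\eps n/N .
\end{equation}

In phase B, let $\Lambda_j(x)=0\oplus(\eI_{T-j+1}\otimes x)$ for symmetric $D\times D$ matrices $x$. This map has norm at most $\sqrt T$ and rank at most $D^2$. With $t$ measured from the start of the phase, put
\[
\bar\Delta_t=-\frac{(j-1)D}N\Lambda_j(\eI),\qquad\bar\Gamma_t=\frac{4t}N\Lambda_j\Lambda_j^* .
\]
By (P3), the bounds \eqref{Gbound} and \eqref{Dbound} hold again.

Now $|X|\le\sqrt n\|X\|$ for $n\times n$ matrices, and $\sqrt{N_0}\,n^{3/2}\le N_0DT^{3/2}$. So $\eI_{N_0}\otimes K_t$ satisfies \eqref{hyp} with
\[
w_t=CN_0DT^{3/2}/N,\qquad w=2C\sigma .
\]
Sum the covariances $\bar\Gamma_t$ of $K_t$ over all phases. At the indices $(i_1,o_1),\dots,(i_4,o_4)$, where $i_p$ is the block position, the result is
\begin{equation}\label{Gbar}
\bar\Gamma=\frac{\min_pi_p}N\Big[1_{\{i_1-i_2=i_3-i_4\}}\delta_{o_1o_3}\delta_{o_2o_4}+1_{\{i_1-i_2=i_4-i_3\}}\delta_{o_1o_4}\delta_{o_2o_3}\Big].
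\end{equation}
Indeed, blocks $(i,i+k)$ and $(i',i'+k)$ receive the same noise at exactly the steps $k<j\le\min(i,i')+k$. This happens in phase A if $k\ge1$, and in phase B if $k=0$.

Let $m_T=\sum_{i_1+i_4=i_2+i_3}(\min_pi_p)^2$. If the minimum is $i_1=i$, the other indices are $i+k$, $i+k'$ and $i+k+k'$, with $k,k'\ge0$ and $k+k'\le T-i$. There are four positions for the minimum. Therefore
\begin{equation}\label{mT}
m_T=2\sum_{i=1}^Ti^2(T-i)^2+O(T^4)=\frac{T^5}{15}+O(T^4).
\end{equation}
Since also $m_T\ge1$, we have $N_0|\bar\Gamma|\ge N_0D\sqrt{m_T}/N\gtrsim\sigma$ for every $T$.

\textbf{Step 3: the probability of stopping.} Let $X_t$ be the symmetric $2n\times2n$ matrix whose diagonal blocks are zero and whose off-diagonal blocks are $\hat\sH_{t\wedge\zeta}-\eI$ and its transpose. It is a martingale. By the row and column bounds of Step 2, its diffusion coefficients $\Theta_\alpha$ satisfy $\|\sum_\alpha\Theta_\alpha^2\|\lesssim n/N$.

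For symmetric $X,\Theta$ and even $k+k'$, one has $\tr(X^k\Theta X^{k'}\Theta)\le\tr(X^{k+k'}\Theta^2)$, as one sees by diagonalizing $X$. It\^o's formula then gives
\[
\frac d{dt}\E\tr X_t^{2p}\lesssim\frac nN\,\E\tr X_t^{2p-2},\qquad p=1,2,3 .
\]
Hence $\E\tr X_{2T}^6\lesssim nv^3$. By Doob's inequality, $\PR(\sup_t\|X_t\|\ge\eps)\lesssim nv^3\eps^{-6}$.

Next stop the sequence $\Pi_j$ when $\|\Pi_j-\eI\|\ge\eps$. Its increments are $(R_{jj}-\eI)\Pi_{j-1}$. By (P1),
\[
\|\E R_{jj}-\eI\|\le n/N,\qquad\E|R_{jj}-\E R_{jj}|^4\lesssim(D^2/N)^2 .
\]
So the predictable part has norm at most $2v\le\eps/2$. By Burkholder's inequality in Euclidean space, the maximal norm of the martingale part has fourth moment $\lesssim(D^2T/N)^2$. Adding \eqref{qtail} for the $T$ phases B, we get
\begin{equation}\label{eta}
\eta\lesssim nv^3\eps^{-6}+(D^2T/N)^2\eps^{-4}+T\,9^De^{-c\eps^2N}.
\end{equation}

\textbf{Step 4: proof of (a).} Suppose first that $\sigma\le\sigma_0$, a small universal constant, and take $\eps=\sigma^{1/5}$. Since $D\le N_0$,
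\[
v\le\sigma,\qquad nv^2\le\sigma^2,\qquad D^2T/N\le\sigma,\qquad N\ge DT/\sigma .
\]
So \eqref{eta} gives $\eta\lesssim\sigma^{6/5}$. The tensor \eqref{Gbar} is nonnegative. Lemma~\ref{compare}(i) and (ii) yield $c\sigma-C\sigma^{6/5}\le\dist\le C\sigma$, and hence $\dist\asymp\sigma$.

If $\sigma>\sigma_0$, only the lower bound needs proof. Decreasing $T$, $D$ or $N_0$ by one takes a marginal of the normalized impulse response. This does not increase $\dist$, and it divides $\sigma$ by at most $6$. Repeating it, either we reach $\sigma\in[\sigma_0/6,\sigma_0]$, or we reach $T=D=N_0=1$ with $1/N>\sigma_0$. In the first case $\dist\ge c$ by the previous paragraph. In the second, use Lemma~\ref{scalar} with $L=1$.

\textbf{Step 5: proof of (b).} Constants may now depend on $N_0$, $D$ and $\tau$. Let $0<\tau<\infty$, and take $\eps=T^{-1/20}$. Both $v$ and $nv^3$ are $O(T^{-1/2})$, so $\eta\to0$ by \eqref{eta}.

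Each $\bar\Gamma_t$ has entries $O(1/N)$, supported on the quadruples allowed in \eqref{Gbar}. The squared norm of a matrix is at most the product of its largest absolute row sum and its largest absolute column sum. Hence every flattening of $\bar\Gamma_t$ has norm $O(T/N)=o(\eps w_t)$. By \eqref{Dbound} the same holds for $\bar\Delta_t$. These bounds persist for $\eI_{N_0}\otimes K_t$.

In phase A of step $j$, one has $\sum_\alpha\bar Y_\alpha^\top\bar Y_\alpha=\frac{(j-1)D}N\Lambda_j(\eI)$. This cancels the drift of phase B. What remains is
\[
\sum_\alpha\bar Y_\alpha^2=\frac1N\sum_{k=1}^{j-1}\ \sum_{i=j+k}^TE_{i-2k,i}\otimes\eI_D
\]
and its transpose. Summing over $j$, the entries of $\bar\Delta$ are $O(T/N)$. Thus $|\bar\Delta|=O(T^2/N)\to0$.

For $\eI_{N_0}\otimes K_t$, the tensor $\bar\Gamma$ is \eqref{Gbar} times $\delta_{r_1r_2}\delta_{r_3r_4}$, where the $r_p$ are input channels. Then $3\Sym\bar\Gamma$ is the sum of this tensor over the three pairings of its indices. Quadruples with a repeated $i_p$ contribute $O(T^4/N^2)$ to the squared norm. Four distinct positions satisfy at most one of the three relations of the form $i_1+i_4=i_2+i_3$. When this one holds, the entry of $3\Sym\bar\Gamma$ is
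\[
\frac{\min_pi_p}N\big[\delta_{r_1r_2}\delta_{r_3r_4}\delta_{o_1o_3}\delta_{o_2o_4}+\delta_{r_1r_3}\delta_{r_2r_4}\delta_{o_1o_2}\delta_{o_3o_4}\big].
\]
The squared bracket sums to $2N_0D(N_0D+1)$ over the $r_p$ and $o_p$. By \eqref{mT},
\[
\tfrac38|\Sym\bar\Gamma|^2=\tfrac1{24}|3\Sym\bar\Gamma|^2\longrightarrow\frac1{24}\cdot3\cdot2N_0D(N_0D+1)\cdot\frac{\tau^2}{15}=\frac{N_0D(N_0D+1)}{60}\,\tau^2 .
\]
Lemma~\ref{compare}(iii) gives the stated limit. The case $\tau=0$ follows from (a). The case $\tau=\infty$ follows from the finite case, because $\dist$ is nondecreasing in $T$.
\end{proof}

\subsection{Proofs for the convolutional network}

In this subsection constants may depend on $M$. The lower bound will use marginals, so we work on any nonzero subspace $\mathcal V\subset\RE^{DT}$ that is invariant under all translations. Let $n=\dim\mathcal V$. Given $F_\ell$, the matrix $G_\ell$ is Wishart with scale $F_\ell/N$, and compression to $\mathcal V$ commutes with $\CF$. By Remark~\ref{layers}, the compression of $K$ therefore has the law of $F_0$, where
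\begin{equation}\label{chain}
F_L=\eI,\qquad F_{\ell-1}=\CF\big(F_\ell^{1/2}Q_\ell F_\ell^{1/2}\big),
\end{equation}
all matrices now act on $\mathcal V$, and the square roots are symmetric.

The complexification of $\mathcal V$ has an orthonormal basis $f_1,\dots,f_n$, closed under conjugation, with $O_mf_j=e^{\mathrm i\,m\cdot\omega_j}f_j$. The frequencies $\omega_j$ lie in $(\RE/2\pi\mathbb Z)^d$. Put $\lambda(\omega)=M^{-d}\sum_{m\in\mathcal M}e^{\mathrm i\,m\cdot\omega}$, a real and even function. Then
\[
\CF(f_if_j^*)=\lambda(\omega_i-\omega_j)\,f_if_j^* .
\]
The map $\CF$ is self-adjoint, fixes $\eI$, and does not increase the operator norm. Since $\mathcal M$ contains $0$ and the unit vectors,
\begin{equation}\label{lambda}
1-C|\omega|^2\le\lambda(\omega),\qquad|\lambda(\omega)|\le e^{-c|\omega|^2},
\end{equation}
where $|\omega|$ is the distance from $0$ on the torus. For integers $h\ge1$ define
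\[
\rho_h=\sum_{i,j=1}^n\lambda(\omega_i-\omega_j)^{4h}\ge n .
\]

Cut the torus into $\lceil C_1\sqrt h\rceil^d$ equal cubes, called $h$-cubes. By \eqref{lambda} we can fix $C_1$ so that $\lambda(\omega-\omega')^{4h}\ge1/2$ whenever $\omega,\omega'$ lie in the same $h$-cube. Let $n_I$ be the number of $j$ with $\omega_j\in I$. Again by \eqref{lambda}, for $\omega\in I$ and $\omega'\in I'$,
\begin{equation}\label{theta}
|\lambda(\omega-\omega')|^h\le\vartheta_{II'}:=Ce^{-c\,\mathrm{dist}(I,I')^2},\qquad\sum_{I'}\vartheta_{II'}\lesssim1,
\end{equation}
where the distance is counted in cubes.

\begin{lemma}\label{count}
For $1\le h\le L$ one has $\rho_h\asymp\sum_In_I^2$, the sum being over $h$-cubes, and $\rho_h\lesssim(L/h)^{d/2}\rho_L$. If $\mathcal V=\RE^{DT}$, then $\rho_L\asymp D^2(T+T^2L^{-d/2})$.
\end{lemma}

\begin{proof}
We have $\frac12\sum_In_I^2\le\rho_h\le\sum_{I,I'}\vartheta_{II'}^4n_In_{I'}\lesssim\sum_In_I^2$. Each $h$-cube meets $O((L/h)^{d/2})$ $L$-cubes, and each $L$-cube meets $O(1)$ $h$-cubes. Cauchy--Schwarz gives the second claim. For the full space, $\rho_L=D^2T\sum_\omega\lambda(\omega)^{4L}$, where $\omega$ runs over the $T$ grid frequencies. By \eqref{lambda}, this sum is of order $1+TL^{-d/2}$.
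\end{proof}

\begin{proof}[Proof of Proposition~\ref{cnn}]
Keep $r\le N_0$ rows of $\sqrt{N_0}B_0$ and project them on $\mathcal V$. Let $\dist(r,\mathcal V)\le\dist$ be the distance of this marginal from the standard Gaussian, and put
\[
\sigma=rL\sqrt{\rho_L}/N .
\]
For $r=N_0$ and the full space, Lemma~\ref{count} gives $\sigma\asymp\sigma_*$. In Steps 1--3 we assume that $\sigma\le\sigma_0$, a small constant, and we take $\eps=\sigma^{1/5}$.

\textbf{Step 1: a path from $\eI$ to $F_0$.} For $\ell=L,\dots,1$, run the path $q_t$ of (P3) from $\eI$ to $Q_\ell$, and set
\[
K_t=\CF^\ell\big(F_\ell^{1/2}q_tF_\ell^{1/2}\big).
\]
By \eqref{chain}, these pieces form a continuous process from $\eI$ to $F_0$, with zero drift. Let $\zeta$ be the first time at which $\|q_t-\eI\|\ge\eps$, or at which a layer begins with $\|F_\ell-\eI\|\ge\eps$. Before $\zeta$ we have $\|K_t-\eI\|\lesssim\eps$.

Write $\mathcal A\Theta=F_\ell^{1/2}\Theta F_\ell^{1/2}$, and measure $t$ from the start of the layer. The covariance and its deterministic approximation are
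\[
\Gamma_t=\frac4N\CF^\ell\mathcal A\mathcal J_t\mathcal A\CF^\ell,\qquad\bar\Gamma_t=\frac{4t}N\CF^{2\ell}.
\]
On symmetric matrices, $\CF$ has the eigenvectors $f_if_j^\top+f_jf_i^\top$, $i\le j$, with eigenvalues $\lambda(\omega_i+\omega_j)$. The list of frequencies is symmetric under $\omega\mapsto-\omega$. Hence $\rho_\ell/2\le\tr\CF^{4\ell}\le\rho_\ell$ on this space.

Before $\zeta$, the operator $\mathcal A\mathcal J_t\mathcal A$ is within $C\eps$ of $t$ times the identity. H\"older's inequality for Schatten norms then shows that $\eI_r\otimes K_t$ satisfies \eqref{hyp} with $w_t=Cr\sqrt{\rho_\ell}/N$. By Lemma~\ref{count} and $d\le3$,
\[
w\lesssim\frac{r\sqrt{\rho_L}}N\sum_{\ell=1}^L(L/\ell)^{3/4}\lesssim\sigma .
\]
On the other hand, $\bar\Gamma=\frac2N\sum_{\ell=1}^L\CF^{2\ell}\succeq\frac{2L}N\CF^{2L}$, so $r|\bar\Gamma|\ge\sigma$. Finally,
\[
\bar\Gamma(f_i,f_j,f_k,f_l)=\frac1N\sum_{\ell=1}^L\lambda(\omega_k+\omega_l)^{2\ell}\big[(f_i^\top f_k)(f_j^\top f_l)+(f_i^\top f_l)(f_j^\top f_k)\big]\ge0,
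\]
because each product $f_i^\top f_k$ is $0$ or $1$.

\textbf{Step 2: stopping caused by $q_t$.} There are $O(1)$ cubes at $h=1$. Hence $n\lesssim\sqrt{\rho_1}\lesssim L\sqrt{\rho_L}\le\sigma N$, and also $1\le L\le\sigma N$. The ratio $\eps^2/\sigma$ is large. By \eqref{qtail}, the probability that $\|q_t-\eI\|$ reaches $\eps$ in some layer is at most
\[
2L\,9^ne^{-c\eps^2N}\lesssim e^{-c'\eps^2/\sigma}.
\]

\textbf{Step 3: stopping caused by $F_\ell$.} Let $X_k=F_k^{1/2}(q-\eI)F_k^{1/2}$, where $q$ is the final value of the path of layer $k$, stopped at $\zeta$. Set $X_k=0$ if that layer begins at or after $\zeta$, and also if $k>L$. If the stop is caused by $F_\ell$, then \eqref{chain} gives
\begin{equation}\label{conv}
F_\ell-\eI=\sum_{k>\ell}\CF^{k-\ell}X_k .
\end{equation}
For deterministic real matrices $\Theta_k$, the sum $\sum_k\tr(\Theta_kX_k)$ is the final value of a continuous martingale. By (P3) its quadratic variation is $\lesssim N^{-1}\sum_k|\Theta_k|^2$. Apply the exponential martingale inequality to real and imaginary parts. For complex $\Theta_k$ this gives
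\begin{equation}\label{subg}
\PR\Big(\Big|\sum_k\tr(\Theta_kX_k)\Big|>x\Big)\le4\exp\Big(-\frac{cNx^2}{\sum_k|\Theta_k|^2}\Big).
\end{equation}

We bound \eqref{conv} for all $\ell$ at once. Let $h\le L$ be a power of two. For each dyadic interval $\Lambda=[ih,(i+1)h)$ with $1\le i\le L/h$, put
\[
X^\Lambda=\sum_{k\in\Lambda}\CF^{h+k-\min\Lambda}X_k .
\]
Given $\ell$, let $k_h$ be the least multiple of $h$ that is at least $\ell+h$. Then $k_1=\ell+1$, and $[k_h,k_{2h})$ is a union of at most two dyadic intervals of length $h$. Each of them has $\min\Lambda\ge\ell+h$. Those with $\min\Lambda\le L$ contribute $\CF^{\min\Lambda-\ell-h}X^\Lambda$ to \eqref{conv}, and the others contribute nothing. Therefore
\begin{equation}\label{dyadic}
\max_\ell\Big\|\sum_{k>\ell}\CF^{k-\ell}X_k\Big\|\le2\sum_h\ \max_{\Lambda\text{ of length }h}\|X^\Lambda\| .
\end{equation}

Fix $\Lambda$ of length $h$. In the basis $(f_j)$, split $X^\Lambda$ into blocks $X^\Lambda_{II'}$ according to the $h$-cubes. If $u,u'$ are unit vectors with frequencies in $I,I'$, then \eqref{theta} gives $|\CF^p(u'u^*)|\le\vartheta_{II'}$ for all $p\ge h$. So \eqref{subg} applies to $u^*X^\Lambda u'$, with $\sum_k|\Theta_k|^2\le h\vartheta_{II'}^2$. Taking $1/4$-nets of the two complex spheres, we get
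\[
\PR\big(\|X^\Lambda_{II'}\|>x\vartheta_{II'}\big)\le4\cdot9^{2n_I+2n_{I'}}e^{-cNx^2/h}.
\]
If none of these events occurs, then $\|X^\Lambda\|\lesssim x$ by the second part of \eqref{theta}.

Choose $x=x_h=c_0\eps(h/L)^{1/8}$, with $c_0$ so small that the right side of \eqref{dyadic} is then less than $\eps$. Put $y_h=(L/h)^{3/4}\sqrt{\rho_L}\ge1$. Then $Nx_h^2/h\ge c_0^2\eps^2y_h/\sigma$. There are at most $L/h$ intervals and $n^2$ pairs of nonempty cubes. By Lemma~\ref{count} and $n\le\rho_L$,
\[
\max_In_I+\log(L/h)+\log n\lesssim y_h .
\]
For $\sigma_0$ small, a union bound shows that $F_\ell$ causes the stop with probability at most
\[
\sum_he^{-c\eps^2y_h/\sigma}\lesssim e^{-c\eps^2/\sigma},
\]
since the $y_h$ form a geometric sequence. With Step 2, this gives $\eta\lesssim\sigma^2$. Lemma~\ref{compare}(i) and (ii) now show that $\dist(r,\mathcal V)\asymp\sigma$ whenever $\sigma\le\sigma_0$.

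\textbf{Step 4: large $\sigma$.} It remains to show that $\dist\ge c$ when the full network has $\sigma>\sigma_0$. Decompose $\RE^{DT}$ into orthogonal invariant subspaces of dimension one or two. Remove them one at a time until only a line of frequency zero is left. Then decrease $r$ to $1$, one unit at a time.

The function $\lambda^{4L}$ is the Fourier transform of a probability measure. So $\sqrt{\rho_L}$ is a Hilbert seminorm of the counting measure of the frequencies, and each removal lowers it by at most $2$. Since $\rho_L\ge1$ throughout, each step divides $\sigma$ by at most $3$.

If some marginal has $\sigma\in[\sigma_0/3,\sigma_0]$, the previous steps give $\dist\ge c$. Otherwise the last marginal has $\sigma=L/N>\sigma_0$. It is the variable $S$ of Lemma~\ref{scalar}, so again $\dist\ge c$.
\end{proof}

\end{document}
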